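# The Sampling Complexity of Ranking in Dueling Bandits without Strong Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact ranking of $K$ arms from noisy duels, assuming only that a ranking exists. Known guarantees either depend on the smallest gap of every row or exceed the cost of verifying the ranking by a factor $K$. We give an algorithm that adapts to the full gap matrix. Suppose that, after any number of top arms are deleted, some $m$ of the remaining arms suffice to beat all but the best one by a margin $\epsilon$. Then $\tilde O(K(m+\log(1/\delta))/\epsilon^2)$ duels recover the ranking with probability $1-\delta$, without knowledge of $m$ or $\epsilon$. We prove that this many duels are needed on the same class merely to find the winner. A second guarantee allows a different margin for each arm. It makes the algorithm optimal on every instance, up to logarithms, whenever a constant fraction of the inequalities required by strong stochastic transitivity hold near each arm.

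## 1 Motivation and High-Level Overview

Pairwise comparisons are often collected to order all candidates, as in a leaderboard. Most of the theory assumes strong stochastic transitivity (SST), under which arms that are further apart are easier to tell apart. This can fail even when the order is well defined. Two similar products may be easy to compare, while two very different ones split opinion almost evenly.

In a dueling bandit, the learner repeatedly chooses two arms $u,v\in[K]$ and observes an independent duel, which $u$ wins with probability $\frac12+\Delta_{u,v}$. The gap matrix $\Delta$ is skew-symmetric and unknown. Let $\mathbb D_{\rm rk}$ be the class of gap matrices that satisfy, after a relabeling of the arms,
$$\Delta_{u,v}\ge 0\quad\text{for all }u<v,\qquad \gamma_v:=\Delta_{v-1,v}>0\quad\text{for all }v\ge2 .$$
This relabeling is unique. We call it the *ranking*, and its first arm the *winner*. The class contains every tie-free matrix satisfying weak stochastic transitivity (WST). In statements and proofs, arms are named by their rank, which the learner does not know. Intervals $[t,v]$ are sets of integers.

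**Objective: exact ranking.** An algorithm is *$\delta$-correct* if, on every $\Delta\in\mathbb D_{\rm rk}$, it stops and returns the right answer with probability at least $1-\delta$. Its *budget* $N_\delta$ is the number of duels it makes. Throughout, $\delta\le1/8$, and $c,C$ denote positive absolute constants.

**State-of-the-art.** Verifying a given ranking costs about
$$H_{\rm certify}(\delta):=\sum_{v=2}^K\frac{\log(1/\delta)}{\gamma_v^2}.$$
Up to logarithmic factors, Ren, Liu and Shroff (2019) and Lou et al. (2022) find the ranking with respective budgets
$$\sum_{v=1}^K\frac{\log(1/\delta)}{\min_{u\ne v}\Delta_{u,v}^2}\qquad\text{and}\qquad K\cdot H_{\rm certify}(\delta).\tag{1}$$
The first bound is optimal under SST, but a single tie between distant arms makes it infinite. The second ignores all gaps between non-adjacent arms.

For the winner alone, Saad, Thuot and Verzelen (2026) showed how the rest of the matrix matters. Their budget is the sum of a certification cost and an exploration cost, which pays for locating informative entries. Applying their procedure $K-1$ times yields a ranking, but pays for exploration each time.

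> **Open Problem.** How does the cost of ranking depend on the full gap matrix? Without SST, is ranking polynomially harder than finding the winner?

**Contributions.** We bound the exploration cost of ranking by two new quantities.

- *Panel cost.* Let $\mu(m)$ be the best margin by which a panel of $m$ arms refutes all non-winners, in the worst suffix of the ranking:
$$\mu(m):=\min_{t<K}\ \max_{D\subseteq[t,K],\,1\le|D|\le m}\ \min_{v>t}\ \max_{u\in D}\Delta_{u,v},\qquad H_{\rm panel}:=\min_{m\ge1}\frac{Km}{\mu(m)^2}.$$
The panel is unknown and may change with $t$.

- *Quantile cost.* For $p\in(0,1]$, let $g_v(p)$ be the largest $g$ such that, for every $1\le r<v$, at least $pr$ arms $u\in[v-r,v-1]$ satisfy $\Delta_{u,v}\ge g$. Set
$$H_{\rm quant}:=\min_{1/K\le p\le1}\ (K\wedge p^{-2})\sum_{v=2}^K\frac1{g_v(p)^2}.$$

Our algorithm takes only $K$ and $\delta$ as input. Up to logarithmic factors, it satisfies
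$$\mathbb E[N_\delta]\ \lesssim\ H_{\rm certify}(\delta)+\big(H_{\rm panel}\wedge H_{\rm quant}\big).\tag{2}$$
The choices $p=1$ and $p=1/K$ show that (2) is never worse than either bound in (1).

We also show that the panel term is tight for every $m$. On the class $\{\mu(m)\ge\epsilon\}$, the minimax costs of ranking and of winner identification are both
$$\tilde\Theta\Big(\frac{K\,(m+\log(1/\delta))}{\epsilon^2}\Big).\tag{3}$$
On each of these classes, the whole ranking therefore costs no more than its first element, up to logarithms.

**Emblematic regimes.** Write $\gamma=\min_v\gamma_v$. The last three claims are proved in Appendix F.

- *A fraction of SST.* SST implies $\Delta_{u,v}\ge\gamma_v$ for all $u<v$. Suppose that this holds for only one percent of the $r$ arms just above $v$, for every $v$ and $r$. Then (2) is of order $H_{\rm certify}(\delta)$, which no algorithm can improve on any instance. The better bound in (1) can be $K$ times larger.
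- *Few mutual near-ties.* If any $\alpha+1$ arms include two whose gap is at least $\gamma$, then $H_{\rm panel}\le2K\alpha/\gamma^2$.
- *Sparse informative pairs.* Suppose that adjacent pairs, and each other pair independently with probability $p$, have gap at least $\gamma$. With high probability, $H_{\rm panel}\lesssim K/(p\gamma^2)$.
- *Low rank.* If $\Delta$ has rank $d$, then $H_{\rm panel}\lesssim Kd^2/\gamma^2$. No incoherence is needed.

**Technical Innovations.** We output the arms from the top down, keeping for each remaining arm an opponent that beats it. Such an opponent becomes useless once it is output. Its replacements may all lie among the next few arms of the ranking, which are not yet known.

We group arms by their current opponent and learn which groups to search. The relevant groups are exactly those that will soon lose their opponent, so their size is bounded by the algorithm's own future work. Together with a second-moment bound on how often an arm needs a new opponent, this bounds the total work by $\tilde O(Km)$ plus half of itself.

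**Organization.** Section 2 gives the algorithms and upper bounds, and Section 3 the lower bounds. Section 4 states what remains open. Appendix A discusses related work and borrowed ideas. Appendices B to F contain the proofs.

## 2 Upper Bounds: Algorithms and Guarantees

The main algorithm guesses a budget $T$, runs two exploration subroutines, and verifies the orders they propose.

**Probes.** Let $T$ be a power of two and $\lambda=\lceil8\log(4KT)\rceil$. A *probe* of the ordered pair $(u,v)$ with *effort* $b\in\{1,2,4,\dots,T\}$ makes $\lambda b$ duels. It is *positive* if the empirical gap is at least $1/(2\sqrt b)$. A repeated probe returns its stored answer. Drawing all answers in advance defines digraphs $G_b$, with an edge $u\to v$ when the probe is positive.

The probes are *sound* if, for all $u,v,b$,
$$\Delta_{u,v}\ge b^{-1/2}\ \Longrightarrow\ u\to v\text{ in }G_b\ \Longrightarrow\ \Delta_{u,v}>0 .$$
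By Hoeffding's inequality, each triple fails with probability at most $e^{-\lambda/2}$. The probes are thus sound with probability at least $0.99$.

An arm is *live* until it is output, and the best live arm is the *front*. We set $\ell=\lceil C_0\log K\rceil$, for a sufficiently large absolute constant $C_0$.

**Subroutines.** The first subroutine queries the edges of one fixed digraph.

---

**Algorithm 1: Panel-Sort$(m)$, for $m\le K$**

*Parameters.* Let $\Lambda=\ell^{10}$ and $M=\Lambda m$. The *scales* are $n=M,2M,4M,\dots,n^*$, where $n^*$ is the first term that is at least $\Lambda K$. At scale $n$, the steps are divided into consecutive *epochs* of $n$ steps.

*State.* Each arm has a list of *entries*, initially empty. An entry names one of its in-neighbours and an epoch. It is *valid* while that in-neighbour is live and that epoch is running. An arm may hold one entry as its *guard*, and loses it as soon as it becomes invalid.

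*At the start of each epoch,* create the following objects, which belong to this epoch alone.

- A partition of the live arms into *clusters*, according to the arm named by their guard. The unguarded arms form one more cluster. The partition stays fixed during the epoch.
- A status for each cluster: *open* if its size is at most $\Lambda$, and *closed* otherwise.
- Weights $w_u=1/K$ for all arms, and an empty set of arms called the *panel*.

*Each step treats one arm.*

1. **Output.** If exactly one live arm is unguarded, output it.
2. **Switch.** Otherwise, pick an unguarded live arm $v$ that was not treated in the previous step. If its list has a valid entry, the first such entry becomes its guard.
3. **Search.** If its list has no valid entry, empty the list. Then do the following in the current epoch of each scale $n$.
   - (a) For each $\sigma\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ below $2n$, with probability $\Lambda/\sigma$, query $u\to v$ for all live $u$ in closed clusters of size in $(\sigma,2\sigma]$. If edges are found, open one cluster in which an edge was found.
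   - (b) With probability $M/n$, query $u\to v$ for all live $u$ in open clusters. Let $V$ be the set of in-neighbours found and $\rho=w(V)$. If $V\neq\emptyset$, add to the panel $\ell$ independent draws from $(w_u/\rho)_{u\in V}$, and multiply the weights in $V$ by $1+1/\rho$.
   - (c) Query $u\to v$ for all live $u$ in the panel. Append the in-neighbours found to the list of $v$, in uniformly random order, as entries of this epoch.

*Stop* when all arms are output, when no live arm is unguarded, or after $n^*$ steps.

---

**Proposition 2.1.** *Let $G$ be a digraph on $[K]$ whose edges $u\to v$ all satisfy $u<v$. Suppose that, for each $t<K$, some set $D_t\subseteq[t,K]$ of at most $m$ arms contains an in-neighbour of every $v>t$. With probability at least $0.99$, Panel-Sort$(m)$ outputs the ranking after at most $CKm\log^C(eK)$ queries.*

The second subroutine lets each arm pay according to its own margin.

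---

**Algorithm 2: Quantile-Sort$(p)$**

Let $s$ be the least power of two that is at least $16\ell/p$. Draw independent uniform variables $\pi_u\in[0,1]$, and put $X_r=\{u:\pi_u\le1/r\}$. A *witness* of $v$ is a live arm $u$ such that this run has made a positive probe of $(u,v)$. Maintain the following sets.

- $F$ contains the live arms with no witness.
- For each power of two $r\in[1,K]$, $Q_r$ contains the live arms of $X_r$ with fewer than $\ell$ witnesses in $X_{sr}$. It is *crowded* if $|Q_r|>2\ell s^2$.

While $F\neq\emptyset$:

1. **Output.** If $|F|=1$, output its element.
2. **Search.** Otherwise, draw $v$ uniformly from the crowded $Q_r$ with the largest $r$, or from $F$ if none is crowded. Draw $b\in\{1,2,4,\dots,T\}$ with probability proportional to $1/b$. Probe $(u,v)$ with effort $b$ for every $u\ne v$ in the union of the uncrowded sets $Q_r$.

---

The *cost* of a run is the sum of the efforts of its probes, repetitions included, plus its number of searches.

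**Proposition 2.2.** *Suppose that the probes are sound, that $p\ge1/(2K)$, and that $g_v(p)^{-2}\le T$ for all $v\geq2$. With probability at least $0.98$, Quantile-Sort$(p)$ outputs the ranking at cost at most*
$$C\log^C(KT)\,(K\wedge p^{-2})\sum_v g_v(p)^{-2}.$$

**From exploration to fixed confidence.** An order is the ranking if and only if its consecutive pairs all have positive gaps. This gives the stopping rule.

---

**Algorithm 3: Rank$(\delta)$**

For $T=2,4,8,\dots$, with fresh samples at each stage:

1. Run Panel-Sort$(m)$ on $G_b$, for every effort $b$ and every $m\le K$ that is a power of two or equals $K$. Run Quantile-Sort$(p)$ for every $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge1/(2K)$. Abort a run before its cost exceeds $T$.
2. Let $E$ be the number of runs and $\beta=\log(100KET^2/\delta)$. Test each complete order returned, using at most $T$ fresh duels. For each consecutive pair in turn, sample until the empirical gap after $n$ duels reaches $\sqrt{\beta/(2n)}$. If all pairs pass, return this order.

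---

**Theorem 2.3.** *Algorithm 3 is $\delta$-correct. On every $\Delta\in\mathbb D_{\rm rk}$,*
$$\mathbb E[N_\delta]\le C\,H\log^C H,\qquad\text{where }H=H_{\rm certify}(\delta)+\big(H_{\rm panel}\wedge H_{\rm quant}\big).$$

**Remark (high-probability budget).** Interleave $O(\log(1/\delta))$ independent copies of Rank$(1/8)$, and stop when a majority have returned the same order. By the inequalities of Markov and Hoeffding, with probability $1-\delta$ this returns the ranking within $\tilde O((H_{\rm panel}\wedge H_{\rm quant})\log(1/\delta))$ duels.

**Guarantees: intuition.** A step of Panel-Sort costs $\tilde O(m)$ queries on average, so it suffices to bound the number of steps. Consider the searches of arms about $r$ ranks behind the front, while the front advances by $r$ ranks. One panel covers all these arms. Let $n$ be the number of steps until the front passes them.

Their in-neighbours lie in clusters of total size $O(n)$, which part (a) soon opens. Part (b) then finds opponents that stay live for a long time. We show that these searches number at most $\tilde O(r)+n/\mathrm{polylog}(K)$. Summing over all distances and positions gives $\tilde O(K)$ steps.

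## 3 Lower Bounds

The certification cost is necessary on every instance. The next bounds are standard; see Ren, Liu and Shroff (2019) and Saad, Thuot and Verzelen (2026, Proposition 3.1).

**Proposition 3.1.** *Every $\delta$-correct ranking algorithm satisfies, on every $\Delta\in\mathbb D_{\rm rk}$,*
$$\mathbb E[N_\delta]\ge\frac14\log\Big(\frac1{4\delta}\Big)\sum_{v=2}^K\gamma_v^{-2}.$$
*If all gaps $\Delta_{u,v}$ with $u<v$ are equal, the same bound holds for winner identification.*

For the exploration cost, fix integers $a>f\ge1$ and $B\geq 1$ with $K=B(a+f)$, and margins $\epsilon_1,\dots,\epsilon_B\in(0,1/4]$. Define a family $\mathcal F\subset\mathbb D_{\rm rk}$ as follows.

- The arms form $B$ known blocks in a known order. Gaps between blocks equal $1/4$.
- Block $j$ contains $a$ *anchors* in a known order, with pairwise gaps $\epsilon_j$.
- Its other $f$ arms, the *floaters*, occupy distinct unknown slots among the $a-1$ slots between consecutive anchors.
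- A floater loses by $\epsilon_j$ to the anchor just above it and beats the anchor just below it by $\epsilon_j$. It ties with the rest of its block.

**Theorem 3.2.** *Consider an algorithm that is $\delta$-correct for naming the best arm of each of these $B$ sets. For some $\Delta\in\mathcal F$,*
$$\mathbb E[N_\delta]\ge\frac{f(a-f)}{96}\sum_{j=1}^B\epsilon_j^{-2}.$$

This applies to every ranking algorithm and, when $B=1$, to every winner identification algorithm. It yields (3).

**Corollary 3.3.** *Let $K\ge2$, $1\le m\le K$, $\epsilon\in(0,1/4]$ and $L=K(m+\log(1/\delta))/\epsilon^2$. Let $W$ be the infimum, over $\delta$-correct winner identification algorithms, of the worst expected budget on $\{\Delta\in\mathbb D_{\rm rk}:\mu(m)\ge\epsilon\}$. Define $R$ in the same way for ranking. Then*
$$cL\le W\le R\le CL\log^CL .$$

**Remark.** Take $a=2f+1$ and $p=1/(3f)$. An arm $v$ of block $j$ has at most $3f$ arms above it in its block. It loses by at least $\epsilon_j$ to its predecessor and to all earlier blocks, so $g_v(p)\ge\epsilon_j$. For every choice of block margins, Theorem 3.2 therefore gives the lower bound $c\,p^{-1}\sum_vg_v(p)^{-2}$.

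**Proof Sketch of Theorem 3.2.** If the two informative entries of a floater are erased, the floater could be the best arm of its block. A correct algorithm must therefore detect one of them. They are hidden among $a-f$ slots, so each floater costs about $(a-f)/\epsilon_j^2$ duels.

## 4 Discussion

The split between exploration and certification extends from the winner to the whole ranking. On each panel class, exploration needs to be paid only once, up to logarithms.

We do not obtain a formula that is tight for every matrix. The panel bound is optimal in the minimax sense. For arbitrary margins $g_v(p)$, the worst-case factor lies between $p^{-1}$ and $K\wedge p^{-2}$. We do not know whether one algorithm can attain the finer exploration cost
$$\sum_{t<v}\Big(\sum_{u=t}^{v-1}\Delta_{u,v}^2\Big)^{-1}.$$
Finally, our powers of logarithms are large and have not been optimized. The results concern rates, and we make no claim about practical performance.

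## A Comparison to related frameworks

**Noisy ranking and selection.** Feige et al. (1994) treat the case where all gaps are at least $\epsilon$, which is $m=1$ in (3). Falahatgar et al. (2018) show that WST alone can force a quadratic budget. Heckel et al. (2019) rank by Borda score, which may disagree with the WST order. The bounds of Maiti et al. (2024) and Saad, Thuot and Verzelen (2026) concern the winner only, under a weaker assumption than ours.

**Sorting with forbidden comparisons.** In generalized sorting (Huang, Kannan and Khanna, 2011; Kuszmaul and Narayanan, 2021), the graph of informative pairs is given. Here it is hidden, and uninformative queries are charged. In poset sorting (Daskalakis et al., 2011), the graph is hidden but transitively closed. Our graphs need not be transitively closed.

**Borrowed ideas.**

- Verifying the answer of a constant-confidence explorer follows Karnin (2016).
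- Maintaining sets of arms near the front at several scales is inspired by Kuszmaul and Narayanan (2021).
- The weight update adapts those of Clarkson (1995) and Alon et al. (2009).
- Counting through random priorities follows Cohen (1997).
- The proof of Theorem 3.2 adapts the row-erasure and truncation argument of Saad, Thuot and Verzelen (2026), which builds on Castro (2014).
- The low-rank bound uses the determinant argument for the eluder dimension (Russo and Van Roy, 2013).

## B Guarantees on Panel-Sort: proof of Proposition 2.1

A guard names a live in-neighbour, so the front is always unguarded and every output is correct. We must show that the run finishes within $n^*$ steps, and count its queries.

Let $S$ be the number of scales. We have $S\le\log_2K+2$ and $n^*<2\Lambda K$. Take $C_0$ large enough that $\ell\ge1320$ and $\log_2(4K(1+n^*))\le\ell$. Then $S\le\ell$, and part (a) uses at most $\ell$ values of $\sigma$.

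Fix an epoch. For its $i$-th search, of an arm $v$, let $V_i$ be the set of live in-neighbours of $v$ in open clusters after part (a). Let $\rho_i=w(V_i)$ at that moment. Both are defined whether or not the coin of part (b) succeeds. Each weight update adds exactly $1$ to the total weight, which starts at $1$.

### B.1 A good event

We use the following fact. If $Y_i\in[0,1]$ are adapted, with conditional means $\bar Y_i$, then with probability at least $1-e^{-\ell}$,
$$\sum_{i\le k}\bar Y_i\le2\sum_{i\le k}Y_i+2\ell\qquad\text{for all }k.\tag{4}$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp(\sum_{i\le k}(\bar Y_i/2-Y_i))$ is a supermartingale. Ville's inequality gives (4).

**Lemma B.1.** *With probability at least $0.99$, the following hold in every epoch, where $n$ denotes its scale.*

1. *The coin of part (b) succeeds at most $3M$ times. For each $\sigma$, the coin of part (a) succeeds at most $3\Lambda n/\sigma$ times.*
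2. *For every arm $u$, $\ \sum_{i:\,u\in V_i}(1\wedge\rho_i^{-1})\le4\ell n/M$.*
3. *For every $v$ and $t$, the panel meets $A=\{u\ge t:u\to v\}$ whenever $w(A)\ge2$.*
4. *Fix any $z\in[K]$ and any $\sigma$. Let $y$ be the number of clusters of size in $(\sigma,2\sigma]$ that contain an arm of $[1,z-1]$. At most $(2y+2\ell)\sigma/\Lambda$ searches of arms $v\le z$ begin with a live in-neighbour of $v$ in a closed cluster of such a size.*
5. *The entries appended by one execution of part (c) are used in at most $\ell$ switches.*

*Proof.* (1) Among $n$ coins of bias $\theta$, more than $3n\theta$ succeed with probability at most $e^{(e-4)n\theta}$. In both cases $n\theta\ge\ell$.

(2) Apply (4) with $Y_i=1\wedge\rho_i^{-1}$ if $u\in V_i$ and the coin of part (b) succeeds, and $Y_i=0$ otherwise. Search $i$ multiplies $w_u$ by at least $2^{Y_i}$. Since $1/K\le w_u\le1+n$, we have $\sum_i Y_i\le\ell$. The claim follows.

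(3) An update adds $x_i=w(A\cap V_i)/\rho_i$ to $w(A)$. Its draws all miss $A$ with probability at most $e^{-\ell x_i}$. Hence $\mathbf 1\{\text{the panel misses }A\}\exp(\ell\sum x_i)$, with the sum over updates so far, is a supermartingale. If $w(A)\ge2$, then $\sum x_i\ge1$. By Ville's inequality, the claim fails with probability at most $e^{-\ell}$.

(4) Each such search opens one of these $y$ clusters with probability $\Lambda/\sigma$. This can happen at most $y$ times. Apply (4).

(5) When an entry is used in a switch, all earlier entries appended with it name arms that have been output. It is therefore a left-to-right maximum of a uniformly random order. Each entry is used at most once. The number $Y$ of such maxima among $k<K$ items is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1k$. Thus $\mathbb E[2^Y]\le K$ and $\mathbb P(Y>\ell)\le K2^{-\ell}$.

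There are at most $4K$ epochs and $Sn^*$ executions of part (c). A union bound concludes for large $C_0$. ∎

The rest of the argument is deterministic on this event.

### B.2 Grouping the searches

Consider a search of an arm $v$ while the front is $t<v$. Let $r$ be the least of $m,2m,4m,\dots$ such that $v-t\le2r$. Let $k$ satisfy $kr<t\le(k+1)r$. We assign the search to the *cell* $(r,k)$, and put $z=\min\{(k+3)r,K\}$. There are at most $S$ values of $r$, all at most $K$.

Each nonempty cell has two properties.

- **(P1)** Its searches concern at most $3r$ arms, all in $(kr,z]$.
- **(P2)** There is a set $D$ of at most $3m$ arms such that, at each of its searches, $D$ contains a live in-neighbour of the searched arm.

For (P2), if $r=m$, take $D=(km,z]$, which contains $v-1$. The edge $v-1\to v$ exists, by the hypothesis on $D_{v-1}$. If $r>m$, then $v>t+r>(k+1)r\ge t$, so $D=D_{(k+1)r}$ works.

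Let $J$ be the interval of steps that begin with the front in $(kr,z]$. It contains all searches of the cell. Call the cell *finished* if $z$ is output during the run. The *scale of the cell* is the least scale $n\ge|J|$ if the cell is finished, and $n^*$ otherwise.

**Lemma B.2.** *Let $n$ be the scale of a cell, and consider an epoch of scale $n$ that meets $J$. Its clusters that contain an arm of $[1,z-1]$ have total size at most $2n$.*

*Proof.* For an unfinished cell, $n\ge K$ and the claim is trivial. Otherwise, there are at most $2n$ steps from the start of the epoch to the output of $z$, inclusive.

A cluster containing an arm of $[1,z-1]$ either consists of unguarded arms or is guarded by an arm that is output before $z$. Each of its members is therefore unguarded at the start of one of these steps. It stays unguarded until a step treats it. When $z$ is output, no other live arm is unguarded. So every member is treated during these steps, and each step treats one arm. ∎

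**Lemma B.3.** *In such an epoch, the cell has at most $11\ell^6r+11n/\ell^4$ searches.*

*Proof.* Call a search *complete* if, when it begins, all live in-neighbours of its arm lie in open clusters. We count three types of searches.

*Incomplete searches.* By Lemma B.2, a closed cluster that makes a search incomplete has size in $(\sigma,2\sigma]$ for one of the values $\sigma<2n$ of part (a). Moreover, $y\le2n/\sigma$ in Lemma B.1(4). The number of incomplete searches is thus at most
$$\sum_\sigma\frac{4n+2\ell\sigma}{\Lambda}\le\frac{8\ell^2n}{\Lambda}.$$

*Complete searches with $\rho_i\le4$.* By (P2), $V_i$ meets $D$. By Lemma B.1(2), each arm of $D$ lies in $V_i$ for at most $16\ell n/M$ such searches. Their number is at most $48\ell n/\Lambda$.

*Complete searches with $\rho_i>4$.* For each arm $v$, discard its last search of this type. By (P1), this discards at most $3r$ searches. Let $I_v$ be the set of its remaining ones, and $h_v=|I_v|$.

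For $i\in I_v$, let $U_i\subseteq V_i$ consist of the arms output between search $i$ and the next search of $v$. That next search lies in the same epoch, and $v$ then has no valid entry. So the panel at search $i$ missed $V_i\setminus U_i$. This set has the form considered in Lemma B.1(3), so its weight was then less than $2$. Weights only increase. The final weights $\bar w$ of the epoch therefore satisfy
$$\bar w(U_i)\ge\rho_i-2\ge\rho_i/2 .$$

For a fixed $v$, the sets $U_i$ are disjoint. By completeness, $U_i\subseteq V_j$ whenever $j\le i$ are both in $I_v$. Using Lemma B.1(1) and (2),
$$\sum_v\sum_{\substack{i,j\in I_v\\ j\le i}}\frac{\rho_i}{2\rho_j}
\le\sum_v\sum_{j\in I_v}\frac{\bar w(V_j)}{\rho_j}
\le\sum_u\bar w_u\sum_{j:\,u\in V_j}(1\wedge\rho_j^{-1})
\le(1+3M)\frac{4\ell n}M\le16\ell n .$$

Split $I_v$ into at most $\ell$ groups, according to the dyadic interval containing $\rho_i\in(4,1+n]$. A group of size $h$ contains at least $h^2/2$ pairs $j\le i$, and each contributes at least $1/4$ to the left side. By Cauchy–Schwarz, $v$ contributes at least $h_v^2/(8\ell)$. Hence $\sum_vh_v^2\le128\ell^2n$, and (P1) gives
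$$\sum_vh_v\le\sqrt{3r\cdot128\ell^2n}\le20\ell\sqrt{rn}\le10\ell^6r+10n/\ell^4 .$$
Adding the three counts and the discarded searches, with $\Lambda=\ell^{10}$, proves the lemma. ∎

### B.3 The number of steps

Let $Z\le n^*$ be the number of steps, and $Z'$ the number of searches of arms other than the front.

Two consecutive steps cannot both be searches of the front, and such searches create no entries. By Lemma B.1(5), any other search leads to at most $S\ell$ switches. There are at most $K$ outputs. Therefore $Z\le K+(Z+1)/2+(1+S\ell)Z'$, which gives
$$Z\le3K+4\ell^2Z'.\tag{5}$$

A finished cell has scale $n\le M+2|J|$, and $J$ meets at most two epochs of that scale. Since $M/\ell^4\le\ell^6r$, Lemma B.3 bounds its searches by $44\ell^6r+44|J|/\ell^4$.

If a nonempty cell is unfinished, then $Z=n^*$ and the final front lies in $(kr,z]$. There are at most three such cells for each $r$. Each has at most $11\ell^6r+11Z/\ell^4$ searches.

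For each $r$, there are at most $2K/r$ cells, and each step belongs to at most three of their intervals $J$. Thus
$$Z'\le\ell\,\big(88\ell^6K+165Z/\ell^4\big).$$
Substituting into (5),
$$Z\le3K+352\ell^9K+\frac{660}{\ell}Z .$$
As $\ell\ge1320$, we get $Z\le6K+704\ell^9K<\Lambda K\le n^*$. The run is not cut short, so it outputs all arms.

### B.4 The number of queries

Each panel has at most $3M\ell$ members, and every guard names a member of a current panel. An epoch therefore has at most $\kappa=1+3M\ell S$ clusters. In an epoch of scale $n$, Lemma B.1(1) gives the following bounds.

- Part (a) makes at most $\sum_\sigma(3\Lambda n/\sigma)\cdot2\sigma\kappa\le6\ell\Lambda n\kappa$ queries.
- The open clusters contain at most $\Lambda\kappa+6\ell\Lambda n$ arms, so part (b) makes at most $3M(\Lambda\kappa+6\ell\Lambda n)$ queries.
- Part (c) makes at most $3M\ell n$ queries.

Since $M\le n$, the total is at most $\ell^Cmn$. The lengths of all epochs sum to at most $Sn^*\le2\ell^{11}K$. This proves Proposition 2.1. ∎

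## C Guarantees on Quantile-Sort: proof of Proposition 2.2

Call $u$ *strong for $v$* if $\Delta_{u,v}\ge g_v(p)$. With probability at least $0.99$, both statements below hold for all powers of two $r\le sK$.

- **(A)** Every interval of at most $r$ arms contains fewer than $\ell$ members of $X_r$.
- **(B)** For every $v>sr/4$, the set $X_r\cap[v-sr/4,v-1]$ contains at least $\ell$ arms that are strong for $v$.

Indeed, one interval violates (A) with probability at most $\binom r\ell r^{-\ell}\le1/\ell!$. The count in (B) is binomial with mean at least $ps/4\ge4\ell$. By Chernoff's bound, it is below $\ell$ with probability at most $e^{-\ell}$. Since $s\le64\ell K$, a union bound suffices. We condition on values of $(\pi_u)$ satisfying (A) and (B).

The front $t$ always belongs to $F$, so all outputs are correct. By (A), we always have
$$X_r\cap[t,t+sr]\subseteq Q_r .\tag{6}$$

Call the arm $v$ of a search *remote* if it is drawn from $Q_r$ and $v-t\ge s^2r$, or if it is drawn from $F$ and $v\ne t$. By (A), the first $s^2r$ live arms include fewer than $\ell s^2$ members of $X_r$. Each search thus draws a remote arm with conditional probability at least $1/2$.

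Define the *level* of $v>t$ as the least power of two $h\ge1$ with $sh\ge v-t$. Let $b_v$ be the least power of two that is at least $g_v(p)^{-2}$. Call a search *useful* if its arm $v$ is remote and its effort is $b_v$.

**Claim.** *Each arm has at most one useful search at each level.*

Consider a useful search of $v$ at level $h$. If $v$ was drawn from $Q_r$, then $h\ge sr>r$, so $Q_h$ is not crowded. If it was drawn from $F$, no set is crowded. By (6) and soundness, every live arm of $X_h$ that is strong for $v$ becomes a witness of $v$. Now take a later time at which $v$ still has level $h$.

- If $h=1$, then $v-1$ is a witness of $v$, so $v\notin F$. Also $v-t\le s<s^2$. Hence $v$ cannot be drawn as a remote arm.
- If $h>1$, then $v-t>sh/2$. By (B), $v$ has at least $\ell$ witnesses in $X_h$. It therefore belongs neither to $F$ nor to any $Q_r$ with $sr\le h$. Being remote in $Q_r$ requires $sr\le h$, so again $v$ cannot be drawn as a remote arm.

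This proves the claim.

The effort equals $b_v$ with probability at least $1/(2b_v)$, and there are at most $\log_2K+1$ levels. So the expected number of times $v$ is drawn as a remote arm is at most $2b_v(\log_2K+1)$. The expected number of searches is at most
$$4(\log_2K+1)\sum_vb_v\le8(\log_2K+1)\sum_vg_v(p)^{-2}.$$
Each search makes at most $K\wedge2\ell s^2(\log_2K+1)$ probes, and its effort has conditional mean at most $\log_2T+1$. Since $s\le32\ell/p$, Markov's inequality concludes. ∎

## D Proof of Theorem 2.3

**Correctness.** A wrong order has a consecutive pair with nonpositive gap. By Hoeffding's inequality and a union bound over $n\le T$, this pair passes with probability at most $Te^{-\beta}$. Stage $T$ thus accepts a wrong order with probability at most $ETe^{-\beta}\le\delta/T$. The sum over $T=2,4,\dots$ is at most $\delta$. Almost sure termination follows from the budget bound.

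**Budget.** In the true order, the pair $(v-1,v)$ passes within $\lceil2\beta/\gamma_v^2\rceil$ duels, except with probability $e^{-\beta}$. If $T\ge3\beta\sum_v\gamma_v^{-2}$, the true order therefore passes with probability at least $0.99$.

The function $\mu$ is nondecreasing and is constant for $m\ge K$. Each $g_v$ is nonincreasing. Round the optimal $m$ and $\mu(m)^{-2}$ up to the grids of Algorithm 3, and round the optimal $p$ down. This changes $H_{\rm panel}$ and $H_{\rm quant}$ by constant factors only.

If the probes are sound and $b\ge\mu(m)^{-2}$, then $G_b$ satisfies the hypothesis of Proposition 2.1. With probability at least $0.99$, the corresponding run succeeds at cost at most $CbKm\log^C(eK)$. Proposition 2.2 gives the analogous bound for $H_{\rm quant}$.

Since $H\ge K$, there is thus a value $T^*\le CH\log^CH$ such that every stage $T\ge T^*$ returns an order with conditional probability at least $0.96$. Stage $T$ uses at most $E(\lambda+1)T\le CT\log^3(KT)$ duels. Summing over the stages,
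$$\mathbb E[N_\delta]\le C\sum_{j\ge0}(0.04)^j\,2^jT^*\log^3(K2^jT^*)\le C'H\log^{C'}H .\qquad∎$$

## E Proofs of Section 3

Let $N_{u,v}$ be the number of duels of the unordered pair $\{u,v\}$. We use the divergence decomposition (Lattimore and Szepesvári, 2020, Chapter 15). It states that the Kullback–Leibler divergence between the laws of the history under $\Delta$ and $\Delta'$ is
$$\sum_{u<v}\mathbb E_\Delta[N_{u,v}]\ \mathrm{kl}\big(\tfrac12+\Delta_{u,v},\tfrac12+\Delta'_{u,v}\big).$$

### E.1 Proof of Proposition 3.1

We may assume $\mathbb E[N_\delta]<\infty$. If $\Delta$ and $\Delta'$ have different answers, the Bretagnolle–Huber inequality shows that the divergence is at least $\log(1/(4\delta))$.

Fix $v\ge2$ and $\zeta>0$. Set $\Delta'_{v-1,v}=-\zeta$. Raise $\Delta_{v-2,v}$ and $\Delta_{v-1,v+1}$ to $\zeta$ if they exist and are zero. Then $\Delta'\in\mathbb D_{\rm rk}$, and its ranking exchanges $v-1$ and $v$. Letting $\zeta\to0$ and using $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$,
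$$4\gamma_v^2\,\mathbb E[N_{v-1,v}]\ge\log(1/(4\delta)).$$
Summing over $v$ proves the first claim.

For the second, move $v$ to the top by setting $\Delta'_{u,v}=-\zeta$ for all $u<v$. The same argument gives $4\gamma_v^2\sum_{u<v}\mathbb E[N_{u,v}]\ge\log(1/(4\delta))$. These sets of pairs are disjoint for different $v$. ∎

### E.2 Proof of Theorem 3.2

Draw $\Delta$ uniformly from $\mathcal F$. Fix a floater $x$ in a block of margin $\epsilon$, and condition on the slots of all other floaters. The slot of $x$ is uniform among the $a-f$ free ones. Let $N_x$ be the number of duels between $x$ and the anchors of its block, and set
$$n_0=\Big\lfloor\frac{a-f}{48\epsilon^2}\Big\rfloor .$$

Halt the algorithm if $N_x$ is about to exceed $n_0$. Let $\mathcal E$ be the event that it stops without being halted and names the first anchor as the best arm of this block. Write $\mathbb P_s$ for the law of the truncated history when $x$ occupies slot $s$. Write $\mathbb P_0$ for its law when $x$ ties with its whole block.

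Modify this last matrix so that $x$ beats the first anchor by $\zeta>0$. The result belongs to $\mathbb D_{\rm rk}$, and $x$ is the best arm of its block. So $\mathcal E$ has probability at most $\delta$ under it. The modified pair is sampled at most $n_0$ times. Letting $\zeta\to0$ gives $\mathbb P_0(\mathcal E)\le\delta\le1/8$.

Each anchor borders at most two slots, and $\mathrm{kl}(\frac12,\frac12\pm\epsilon)\le3\epsilon^2$ for $\epsilon\le1/4$. Therefore $\sum_s\mathrm{KL}(\mathbb P_0,\mathbb P_s)\le6\epsilon^2n_0$. By the inequalities of Pinsker and Jensen,
$$\frac1{a-f}\sum_s\mathbb P_s(\mathcal E)\le\frac18+\sqrt{\frac{3\epsilon^2n_0}{a-f}}\le\frac38 .$$

For every slot, the untruncated algorithm names the first anchor with probability at least $7/8$. It thus has $N_x>n_0$ with average probability at least $1/2$. Hence
$$\mathbb E[N_x]\ge\frac{n_0+1}2\ge\frac{a-f}{96\epsilon^2}.$$
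Different floaters involve disjoint sets of pairs. Summing over them proves the bound on average over $\mathcal F$, and hence for one of its members. ∎

### E.3 Proof of Corollary 3.3

Taking $v=t+1$ in the definition of $\mu$ shows that $\mu(m)\le\min_v\gamma_v$. On the class considered, we thus have $H\le L$, and Theorem 2.3 bounds $R$. The inequality $W\le R$ is immediate.

The matrix with all upper gaps equal to $\epsilon$ has $\mu(1)=\epsilon$. Proposition 3.1 gives $W\ge cK\log(1/\delta)/\epsilon^2$. This suffices if $m=1$ or $K=2$.

Otherwise, apply Theorem 3.2 with $B=1$, $f=\min\{m-1,\lfloor K/3\rfloor\}$ and $a=K-f$. In any suffix, take the first arm, the first anchor, and the anchor just above each floater other than the first arm. These are at most $f+1\le m$ arms, and they show that $\mu(m)\ge\epsilon$. Since $f\ge m/5$ and $a-f\ge K/3$, we obtain $W\ge cKm/\epsilon^2$. The two lower bounds together give $W\ge cL$. ∎

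## F Bounds on the panel margin

**Lemma F.1.** *Let $\Delta\in\mathbb D_{\rm rk}$ and $0<\gamma\le\min_v\gamma_v$.*

1. *If any $\alpha+1$ arms include two whose gap is at least $\gamma$, then $\mu(2\alpha)\ge\gamma$.*
2. *If $\Delta$ has rank $d$ and $m=\lceil d\log_2(1+Kd/\gamma^2)\rceil$, then $\mu(m)\ge\gamma/\sqrt{2m}$.*

*Proof.* Fix a suffix $[t,K]$.

(1) Go down the suffix, selecting each arm that no previously selected arm beats by at least $\gamma$. The selected arms have pairwise gaps below $\gamma$, so there are at most $\alpha$ of them. Adding the predecessor of each selected arm other than $t$ gives the panel.

(2) Choose $d$ rows of $\Delta$ of maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Hence $\Delta_{u,v}=\langle x_u,y_v\rangle$ for vectors of $\mathbb R^d$ with $\|x_u\|^2\le d$ and $\|y_v\|^2\le d/4$.

For $v=t+1,\dots,K$, add $v-1$ to the panel if no current member beats $v$ by at least $\gamma/\sqrt{2m}$. Suppose that this happens at $v_1<\dots<v_{m+1}$. Put
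$$\eta=2\gamma^2/d,\qquad A_j=\eta I+\sum_{i<j}x_{v_i-1}x_{v_i-1}^\top .$$
For $i<j$, we have $0\le\Delta_{v_i-1,v_j}<\gamma/\sqrt{2m}$. Therefore $y_{v_j}^\top A_jy_{v_j}\le\gamma^2$. Since $\langle x_{v_j-1},y_{v_j}\rangle\ge\gamma$, Cauchy–Schwarz gives $x_{v_j-1}^\top A_j^{-1}x_{v_j-1}\ge1$. So $\det A_{j+1}\ge2\det A_j$.

Bounding the last determinant through its trace, and using $m+1\le K$, we get $2^{m+1}\le(1+K/\eta)^d$. This contradicts the choice of $m$. The panel thus has at most $m$ members. ∎

For sparse informative pairs, let $k=\lceil1+4\log(K)/p\rceil$. The probability that some $k$ arms contain no pair with gap at least $\gamma$ is at most
$$\binom Kk(1-p)^{k(k-1)/2}\le K^{-k}.$$
Outside this event, Lemma F.1(1) applies with $\alpha=k-1$, and $H_{\rm panel}\le CK\log(K)/(p\gamma^2)$.
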